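\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\cA{{\mathcal A}}
\def\cB{{\mathcal B}}
\def\cT{{\mathcal T}}
\def\cU{{\mathcal U}}
\def\cR{{\mathcal R}}
\def\lamin{\lambda_\ominus}
\def\lamax{\lambda_\oplus}
\def\rH{{\rm H}}
\def\ii{{\rm i}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[False homogenization and critical rank]{False homogenization and critical rank in rank structured approximation of planar periodic elliptic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Dirichlet problem for $-{\rm div}(a(x/\epsilon)\nabla u)=f$ in the unit square, where $a$ is periodic, bounded and uniformly positive and $f$ is separable. It is discretized by bilinear elements with a fixed number of mesh steps per period. We ask which limit is selected as $\epsilon\to0$ if the discrete equation is solved in a low rank format. For fixed rank, we compute the $\Gamma$-limit of the energy. On functions of full rank it is governed by the Cardwell--Parsons upper bound of the discrete homogenized matrix. The two matrices differ whenever $a$ is not separable and the period is resolved finely enough. The Laplace preconditioned iteration that discards singular values below $\delta\to0$ converges to the false limit defined by this bound if $\delta/\epsilon\to\infty$, and to the homogenized solution if $\delta/\epsilon\to0$. Suppose that the matrices differ, that the factors of $f$ are $C^1$ and neither vanishes at both endpoints, and that $\epsilon$ is small. Then for every rank $K\le c\log^2(1/\epsilon)$ the energy has a local minimizer with an error of order one, although global minimizers become accurate as soon as $K\to\infty$. The order is sharp: for $K\ge C\log^2(1/\epsilon)$ all local minimizers approach the finite element solution.
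\end{abstract}

\maketitle

\section{Introduction}

Elliptic equations with rapidly oscillating coefficients can be treated in two different ways. Homogenization theory \cite{BLP,JKO} replaces the coefficient by a constant effective matrix. Rank structured methods keep the coefficient, resolve it on a fine tensor grid, and save work by representing functions as short sums of products of univariate factors. Khoromskij and Repin \cite{KR} proposed a method of the second type in order to avoid the modeling error of the first. We study a question that appears when the two are put side by side: {\em what is the homogenization limit of the rank structured method itself?}

We use the setting of \cite[Sect.~5]{KR} with a periodic coefficient. Let $I=(0,1)$ and $\Omega=I^2$. Let $a$ be measurable and $1$-periodic in both variables, with $0<\lamin\le a\le\lamax$. The period is $\epsilon=1/L$ and the mesh size is $h=\epsilon/m$, where $L,m\ge2$ are integers and $m$ is fixed. By $S_h\subset H^1_0(I)$ we denote the space of piecewise affine functions on the uniform mesh, and $V_h=S_h\otimes S_h$. The right hand side is separable: $f=f_1\otimes f_2\ne0$ with $f_i\in L^2(I)$. These assumptions hold throughout. The finite element solution $u_h$ minimizes over $V_h$ the energy
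\begin{equation}\label{E}
E(v)=\tfrac12\cA(v,v)-(f,v),\qquad \cA(u,v)=\int_\Omega a(x/\epsilon)\nabla u\cdot\nabla v\,dx .
\end{equation}
As $\epsilon\to0$, it converges in $L^2$ to the solution $u_\rH$ of a problem with a constant matrix $\Lambda_\rH$. This is the homogenized matrix, computed on the $m\times m$ mesh of the cell.

Two low rank procedures appear in \cite{KR}. The first is the Galerkin problem on the set $V_h^K$ of sums $\sum_{j=1}^K\phi_j\otimes\psi_j$ with $\phi_j,\psi_j\in S_h$. We understand it as the problem
\begin{equation}\label{PK}
E(v)\to\min,\qquad v\in V_h^K .
\end{equation}
Its classical solver is the extended Kantorovich method (alternating minimization), which freezes the factors in one variable and minimizes over those in the other. The second procedure is a preconditioned iteration in which every step is followed by a rank truncation. At first sight both are safe, at least in $L^2$. Since $u_h\to u_\rH$, the tails of the singular value decomposition (SVD) of $u_h$ are small uniformly in $\epsilon$, as the tests in \cite{KR} also indicate. We show that, nevertheless, both procedures can produce the solution of a {\em different equation}.

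The reason is as follows. If all nonzero singular values of a function are much larger than $\epsilon$, then its gradient can oscillate in $x_1$ and in $x_2$ separately, but not jointly. On such functions the coefficient acts only through its two partial averages. The corresponding effective matrix $\Lambda_\#\ge\Lambda_\rH$ is a discrete form of the bound of Cardwell and Parsons \cite{CP,RM}. We denote the associated solution by $u_\#$. In Sect.~2, we derive the estimates behind this picture and show that $u_\#\ne u_\rH$ if $a$ is not separable and $m$ is large enough.

In Sect.~3, we find the $\Gamma$-limit of \eqref{PK} for fixed $K$ (Theorem \ref{th:gamma}). In the limit, the macroscopic function and its corrector share the available rank. The limit energy is generated by $\Lambda_\rH$ on functions of sufficiently small rank and by $\Lambda_\#$ on functions of rank $K$. It follows that global minimizers of \eqref{PK} become accurate if $K\to\infty$, however slowly.

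Sect.~4 is devoted to the iteration of \cite{KR} with the Laplacian as preconditioner and with singular values below $\delta$ discarded. If $\epsilon,\delta\to0$ and the number of steps tends to infinity, then the iterates tend to $u_\#$ for $\delta/\epsilon\to\infty$ and to $u_\rH$ for $\delta/\epsilon\to0$ (Theorem \ref{th:iter}).

Earlier rank estimates, for well conditioned tensor equations \cite{KU} and for multiscale problems in the quantized format \cite{KORS}, concern the existence of good approximations. It is also known that $L^2$ truncation is not adapted to the energy norm \cite{AN} and that rescaling restores error control \cite{BD}. Closest to our subject is an observation of Josien, El Hachimi and Rami\`ere \cite{JHR}, who work with the gradient as the unknown. They note that truncation removes the small scale oscillations from the function itself. We prove that inside an iteration this loss feeds back into the macroscopic part and changes the effective equation. To our knowledge, this effect and its threshold have not been identified before.

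In Sect.~5, we turn to local minimizers of \eqref{PK}. Let $\Lambda_\#\ne\Lambda_\rH$, let $\epsilon$ be small, and let $f_1,f_2$ be $C^1$ functions, neither of which vanishes at both endpoints. Then for every $K\le c\log^2(1/\epsilon)$ there is a local minimizer with an $L^2$ error of order one, and alternating minimization is trapped near it (Theorem \ref{th:trap}). For $K\ge C\log^2(1/\epsilon)$ all local minimizers are accurate (Theorem \ref{th:large}). Thus the critical rank has the exact order $\log^2(1/\epsilon)$. General criteria that exclude spurious minimizers require a well conditioned Hessian \cite{UV}, or a rank that exceeds that of the solution by a factor proportional to the squared condition number \cite{Zh}. Here the condition number is of order $\epsilon^{-2}$, so they give no information below the full rank.

Each theorem is stated after the argument that proves it. Sect.~6 lists the questions that remain open.

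\section{The partially averaged problem}

By $(\cdot,\cdot)$ and $\|\cdot\|$ we denote the $L^2$ product and norm, and $\|v\|_\cA^2=\cA(v,v)$. Positive constants $c,C$ depend only on $a$, $\lamin$, $\lamax$, $f$ and $m$. We use without comment the inequalities $\|\psi\|\le\|\psi'\|\le Ch^{-1}\|\psi\|$ for $\psi\in S_h$.

\subsection{Basic estimates}
Set $b_1(y_1)=\int_0^1a\,dy_2$, $b_2(y_2)=\int_0^1a\,dy_1$, and
\[
\cB(u,v)=\int_\Omega\bigl(b_1(x_1/\epsilon)\,\partial_1u\,\partial_1v+b_2(x_2/\epsilon)\,\partial_2u\,\partial_2v\bigr)dx,\qquad J(v)=\tfrac12\|v\|_\cB^2-(f,v),
\]
where $\|v\|_\cB^2=\cB(v,v)$. Let $w_h$ minimize $J$ over $V_h$. For $v\in V_h$ we have
\begin{equation}\label{energy}
E(v)-E(u_h)=\tfrac12\|v-u_h\|_\cA^2,\qquad J(v)-J(w_h)=\tfrac12\|v-w_h\|_\cB^2 .
\end{equation}

The SVD is always taken in $L^2(I)\otimes L^2(I)$. It has the form $v=\sum_jt_j$, where $t_j=\sigma_j(v)\,\phi_j\otimes\psi_j$, the systems $\{\phi_j\}$ and $\{\psi_j\}$ are orthonormal, and $\sigma_1\ge\sigma_2\ge\dots$. We recall that
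\begin{equation}\label{svd}
\begin{gathered}
|(\phi\otimes\psi,v)|\le\|\phi\|\,\|\psi\|\,\sigma_1(v),\qquad|\sigma_K(v)-\sigma_K(w)|\le\|v-w\|,\\
\sigma_K(v)\le\sigma_1(v-w)\quad\text{if }\rank w<K .
\end{gathered}
\end{equation}
Let $v\in V_h$. Each of the two terms of $\cB(t_i,t_j)$ contains the factor $(\psi_i,\psi_j)$ or $(\phi_i,\phi_j)$, and the same is true for the Dirichlet form. Hence (cf.\ \cite{AN})
\begin{equation}\label{orth}
\cB(t_i,t_j)=(\nabla t_i,\nabla t_j)=0\qquad\text{for }i\ne j .
\end{equation}

Let $\Phi$ and $\Psi$ be spanned by singular functions $\phi_j$ and $\psi_j$ of $v$ with $\sigma_j\ge\delta>0$. An element $\psi=\sum c_j\psi_j$ of $\Psi$ can be written as $\psi(x_2)=\int_Iv(x_1,x_2)\sum c_j\sigma_j^{-1}\phi_j(x_1)\,dx_1$. Therefore $\|\psi'\|\le\delta^{-1}\|\partial_2v\|\,\|\psi\|$, and
\begin{equation}\label{bern}
\|\partial_2g\|\le\delta^{-1}\|\nabla v\|\,\|g\|\qquad\forall g\in L^2(I)\otimes\Psi .
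\end{equation}
The same holds with the variables interchanged. Taking $g=\partial_1w$ or $g=\partial_2w$, we obtain
\begin{equation}\label{mixed}
\|\partial_1\partial_2w\|\le\delta^{-1}\|\nabla v\|\,\|\nabla w\|\qquad\text{if }w\in S_h\otimes\Psi\ \text{ or }\ w\in\Phi\otimes S_h .
\end{equation}
Mixed regularity of this kind was used for another purpose in \cite{BEKU}.

The function $a-b_1$ has zero mean in $y_2$, so $a-b_1=\partial_{y_2}p$ with a periodic $p$ such that $|p|\le\lamax$. For $u,v\in V_h$, integration by parts gives
\[
\int_\Omega(a-b_1)(x/\epsilon)\,\partial_1u\,\partial_1v\,dx=-\epsilon\int_\Omega p(x/\epsilon)\,\partial_2(\partial_1u\,\partial_1v)\,dx .
\]
The term with $a-b_2$ is treated in the same way, and we arrive at
\begin{equation}\label{AB}
|\cA(u,v)-\cB(u,v)|\le C\epsilon\bigl(\|\partial_1\partial_2u\|\,\|\nabla v\|+\|\nabla u\|\,\|\partial_1\partial_2v\|\bigr).
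\end{equation}

\subsection{Two effective matrices}
Let $X$ be the space of continuous periodic functions that are piecewise bilinear on the $m\times m$ mesh of the cell $Y=I^2$. We define symmetric matrices by
\[
\Lambda_\rH\xi\cdot\xi=\min_{\chi\in X}\int_Ya|\xi+\nabla\chi|^2dy,\qquad
\Lambda_\#\xi\cdot\xi=\min_{\chi=\chi_1(y_1)+\chi_2(y_2)\in X}\int_Ya|\xi+\nabla\chi|^2dy .
\]
Clearly $\Lambda_\rH\le\Lambda_\#$. The second integral equals $\sum_i\int_0^1\bar b_i(\xi_i+\chi_i')^2dy_i$, where $\bar b_i$ is the elementwise average of $b_i$. It is minimal for $\xi_i+\chi_i'=\xi_i\beta_i/\bar b_i$, and
\[
\Lambda_\#={\rm diag}(\beta_1,\beta_2),\qquad\beta_i=\Bigl(\int_0^1\bar b_i^{-1}dy_i\Bigr)^{-1}.
\]
Let $u_\rH$ and $u_\#$ minimize over $H_0^1(\Omega)$ the functionals
\[
F_\rH(v)=\tfrac12(\Lambda_\rH\nabla v,\nabla v)-(f,v),\qquad F_\#(v)=\tfrac12(\Lambda_\#\nabla v,\nabla v)-(f,v).
\]
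No directional derivative of the nonzero function $u_\#\in H^1_0(\Omega)$ vanishes identically. Hence $\Lambda_\rH\ne\Lambda_\#$ implies $F_\rH(u_\rH)\le F_\rH(u_\#)<F_\#(u_\#)$, that is,
\begin{equation}\label{gap}
\varkappa:=(f,u_\rH-u_\#)=2\bigl(F_\#(u_\#)-F_\rH(u_\rH)\bigr)>0\qquad\text{if }\Lambda_\rH\ne\Lambda_\# .
\end{equation}

If $a=a_1(y_1)a_2(y_2)$, then $\int_Ya\,\bar b_i^{-1}\partial_i\zeta\,dy=0$ for all $\zeta\in X$, because $\partial_i\zeta$ is elementwise constant in $y_i$. So the restricted minimizer solves the full cell problem, and $\Lambda_\rH=\Lambda_\#$. Conversely, as $m\to\infty$ the two matrices tend, by density, to the matrices defined with $H^1_{\rm per}(Y)$ in place of $X$. If these limits coincide, then the function with $1+\chi_1'={\rm const}/b_1$ solves the cell problem for $\xi=(1,0)$. This means that $\partial_{y_1}(a/b_1)=0$, so $a$ is separable. Consequently, {\em if $a$ is not separable, then $\Lambda_\rH\ne\Lambda_\#$ for all large $m$}, and $\varkappa$ has a positive limit as $m\to\infty$.

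{\it Example 1. The checkerboard.} Let $a$ take the values $\lamin$ and $\lamax$ on alternating squares. Then $\Lambda_\#=\frac12(\lamin+\lamax){\mathbb I}$, whereas $\Lambda_\rH\to\sqrt{\lamin\lamax}\,{\mathbb I}$ as $m\to\infty$ by the Keller--Dykhne formula \cite{JKO}. For contrast $100$ and large $m$, the function $u_\#$ is about five times smaller than $u_\rH$.

{\it Example 2. A lattice of bumps.} The coefficient $a=C+a_1(y_1)a_1(y_2)$ with $C>0$ and nonconstant $a_1$, which is used in the tests of \cite{KR}, has rank two. Hence $\varkappa>0$ for large $m$.

\subsection{Convergence of $w_h$}
Define $B_i:S_h\to S_h$ by $(B_i\phi,\psi)=\int_I\bar b_i(x/\epsilon)\phi'\psi'dx$. The form $\cB$ is generated on $V_h$ by the Kronecker sum $B_1\otimes{\mathbb I}+{\mathbb I}\otimes B_2$. Let $G_i$ be the $L^2$ projection onto $S_h$ followed by $B_i^{-1}$. With $\tau(x)=\int_0^x\bar b_i(s/\epsilon)^{-1}ds$, the Green function for the coefficient $\bar b_i(x/\epsilon)$ is
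\[
\tau(\min\{x,s\})\bigl(\tau(1)-\tau(\max\{x,s\})\bigr)/\tau(1).
\]
If $s$ is a node, it belongs to $S_h$ as a function of $x$. Thus the kernel of $G_i$ is its bilinear interpolant. Since $|\tau(x)-x/\beta_i|\le C\epsilon$, we have $\|G_i-G_i^\#\|\le C\epsilon$, where $G_i^\#$ is the inverse of $-\beta_i\,d^2/dx^2$ with Dirichlet conditions.

Set $R_i(t)=G_i({\mathbb I}+\ii tG_i)^{-1}$ and define $R_i^\#(t)$ likewise. For $\lambda,\mu>0$, we have $2\pi(\lambda+\mu)^{-1}=\int_{\mathbb R}(\lambda+\ii t)^{-1}(\mu-\ii t)^{-1}dt$. Hence
\[
w_h=\frac1{2\pi}\int_{\mathbb R}R_1(t)f_1\otimes R_2(-t)f_2\,dt,
\]
and $u_\#$ is given by the same formula with $R_i^\#$. The norms of $R_i$ and $R_i^\#$ are at most $C/(1+|t|)$. The norm of $R_i-R_i^\#=({\mathbb I}+\ii tG_i)^{-1}(G_i-G_i^\#)({\mathbb I}+\ii tG_i^\#)^{-1}$ is at most $C\epsilon$. Therefore
\begin{equation}\label{wh}
\|w_h-u_\#\|\le C\int_{\mathbb R}\min\Bigl\{\epsilon,\frac1{1+|t|}\Bigr\}\frac{dt}{1+|t|}\le C\epsilon\log\frac1\epsilon .
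\end{equation}
In particular, $J(w_h)=-\frac12(f,w_h)\to F_\#(u_\#)$.

\section{Homogenization of the low rank problem}

We regard $L^2(\Omega\times Y)$ as a tensor product whose first factor carries the variables $(x_1,y_1)$ and whose second factor carries $(x_2,y_2)$. For $v\in H_0^1(\Omega)$, let ${\mathcal C}_K(v)$ be the set of all $\chi\in L^2(\Omega;X)$ for which there are subspaces $U_1,U_2\subset L^2(I\times I)$ of dimension at most $K$ such that
\begin{equation}\label{cone}
v,\ \partial_{y_2}\chi\in U_1\otimes L^2,\qquad v,\ \partial_{y_1}\chi\in L^2\otimes U_2 .
\end{equation}
We set
\begin{equation}\label{FK}
F_K(v)=\inf_{\chi\in{\mathcal C}_K(v)}F(v,\chi),\qquad F(v,\chi)=\frac12\int_\Omega\!\int_Ya(y)|\nabla v+\nabla_y\chi|^2dy\,dx-(f,v),
\end{equation}
and $F_K(v)=+\infty$ if $\rank v>K$ or $v\notin H_0^1(\Omega)$.

\subsection{Lower bound}
The unfolding operator $\cU g(x,y)=g(\epsilon\lfloor x/\epsilon\rfloor+\epsilon y)$ is an isometry from $L^2(\Omega)$ into $L^2(\Omega\times Y)$, and it is a tensor product of two univariate operators. We use the following compactness theorem \cite{Al,CDG}. If $v_\epsilon\rightharpoonup v$ in $H_0^1(\Omega)$, then $\cU v_\epsilon\to v$ in $L^2$ and, along a subsequence, $\cU\nabla v_\epsilon\rightharpoonup\nabla v+\nabla_y\chi$ in $L^2$ for some $\chi\in L^2(\Omega;H^1_{\rm per}(Y))$.

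Let $v_\epsilon\in V_h$. Then $\cU\nabla v_\epsilon(x,\cdot)$ lies in the finite dimensional space of gradients of continuous piecewise bilinear functions on $Y$. The same is true for the limit, so $\chi\in L^2(\Omega;X)$. By weak lower semicontinuity, along the subsequence
\begin{equation}\label{liminf}
\liminf E(v_\epsilon)\ge F(v,\chi)\ge F_\rH(v).
\end{equation}
If $v_\epsilon\in V_h^K$, then the pair $(\cU v_\epsilon,\cU\partial_1v_\epsilon)$ has rank at most $K$ in $(L^2)^2\otimes L^2$, because $\partial_1$ acts on the first factor only. This property means that all minors of order $K+1$ vanish, so it passes to weak limits. Hence $v$ and $\partial_1v+\partial_{y_1}\chi$ belong to $L^2\otimes U_2$ with $\dim U_2\le K$. Since $\partial_1v$ belongs to this space together with $v$, the second condition in \eqref{cone} holds. The first one is symmetric. Thus $\chi\in{\mathcal C}_K(v)$ and $\liminf E(v_\epsilon)\ge F_K(v)$.

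\subsection{Upper bound}
Let $v=\sum_{i\le k}\phi_i\otimes\psi_i$ have rank $k$, with $\phi_i,\psi_i\in H_0^1(I)$, and let $\chi\in{\mathcal C}_K(v)$. Terms of $\chi$ that depend on $x$ alone play no role and are ignored. We write
\[
\chi=\chi_1(x,y_1)+\chi_2(x,y_2)+\chi_{12}(x,y_1,y_2),
\]
where each term has zero mean in each of its fast variables. The sum $\chi_1+\chi_{12}$ is recovered from $\partial_{y_1}\chi$ by integration in $y_1$, so it lies in $L^2\otimes U_2$. In particular, $\chi_{12}$ has a finite rank $s$, say $\chi_{12}=\sum_{j\le s}\xi_j\otimes\eta_j$. Decompose
\[
\chi_1=\sum_{j\le s}\xi_j\otimes\eta_j^0+\tilde\chi_1,\qquad\eta_j^0=\eta_j^0(x_2),
\]
where $\tilde\chi_1$ is orthogonal to all $\xi_j$ in the first factor. Then $U_2$ contains the $s$ functions $\eta_j+\eta_j^0$, and no nontrivial combination of them is independent of $y_2$. It also contains the second factors of $v$ and $\tilde\chi_1$, which are independent of $y_2$. The latter therefore span a space of dimension at most $K-s$. Hence $k\le K-s$, and after adding suitable $\psi_i\in L^2(I)$ for $k<i\le K-s$ we have $\tilde\chi_1=\sum_{i\le K-s}p_i\otimes\psi_i$. We treat $\chi_2$ in the same way and obtain, with $\xi_j^0=\xi_j^0(x_1)$,
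\begin{equation}\label{rep}
\chi=\sum_{i\le K-s}(p_i\otimes\psi_i+\phi_i\otimes r_i)+\sum_{j\le s}(\xi_j+\xi_j^0)\otimes(\eta_j+\eta_j^0).
\end{equation}
This is a two scale analogue of the tangent cone to the set of matrices of bounded rank \cite{SU}.

Assume first that all factors of $v$ and of \eqref{rep} are smooth and compactly supported in the slow variables. Put $\alpha_i=1$ for $i\le k$ and $\alpha_i=\sqrt\epsilon$ for $i>k$. Let $v_\epsilon$ be the nodal interpolant of
\[
\sum_{i\le K-s}\alpha_i\Bigl(\phi_i+\frac\epsilon{\alpha_i}p_i\Bigr)\otimes\Bigl(\psi_i+\frac\epsilon{\alpha_i}r_i\Bigr)+\epsilon\sum_{j\le s}(\xi_j+\xi_j^0)\otimes(\eta_j+\eta_j^0)
\]
taken at $y=x/\epsilon$. Interpolation acts on each factor separately, so $v_\epsilon\in V_h^K$. It reproduces functions of $x/\epsilon$ from $X$. Freezing the slow variables on each element, we therefore see that
\[
\nabla v_\epsilon=\nabla v+(\nabla_y\chi)(x,x/\epsilon)+O(\sqrt\epsilon)
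\]
uniformly. Hence $v_\epsilon\to v$ in $L^2$ and $E(v_\epsilon)\to F(v,\chi)$. In the general case, we approximate the factors of $v$ in $H_0^1$ and the remaining factors in $L^2$. Since $F$ is continuous on $H_0^1(\Omega)\times L^2(\Omega;X)$, a diagonal argument gives $v_\epsilon\in V_h^K$ with $v_\epsilon\to v$ and $\limsup E(v_\epsilon)\le F_K(v)$.

\subsection{The limit problem}
If $k=K$, then $s=0$, so $\chi_{12}=0$ and $F(v,\chi)\ge F_\#(v)$. Equality holds for a corrector of the form $N_1(y_1)\partial_1v+N_2(y_2)\partial_2v$, which satisfies \eqref{cone}. On the other hand, $F(v,\chi)=F_\rH(v)$ for a corrector $\sum_iN_i(y)\partial_iv$ with $N_i\in X$. Its rank is at most $2mk$, so it satisfies \eqref{cone} if $(2m+1)k\le K$.

Sequences of bounded energy are bounded in $H_0^1$ and precompact in $L^2$. Hence $\min_{V_h^K}E\to\min F_K$. Functions of finite rank are dense in $H_0^1$, so $\min F_K\to F_\rH(u_\rH)$ as $K\to\infty$. Together with \eqref{liminf}, this gives $E(u_h)\to F_\rH(u_\rH)$ and $u_h\to u_\rH$ in $L^2$. In view of \eqref{energy}, we have proved the following result.

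\begin{theorem}\label{th:gamma}
For every fixed $K$, the energy $E$, extended by $+\infty$ outside $V_h^K$, $\Gamma$-converges in $L^2(\Omega)$ as $\epsilon\to0$ to the functional $F_K$ defined by \eqref{FK}. For $v\in H_0^1(\Omega)$,
\[
F_K(v)=F_\#(v)\ \text{ if }\rank v=K,\qquad F_K(v)=F_\rH(v)\ \text{ if }\rank v\le\frac K{2m+1}.
\]
Moreover, $u_h\to u_\rH$ in $L^2(\Omega)$, and $d_K(\epsilon):=\min_{v\in V_h^K}\|\nabla(u_h-v)\|$ satisfies
\begin{equation}\label{dK}
\lim_{K\to\infty}\limsup_{\epsilon\to0}d_K(\epsilon)=0 .
\end{equation}
\end{theorem}

\begin{remark}\label{rem:global}
The energy error of a global minimizer of \eqref{PK} is at most $Cd_K$. It tends to zero if $K\to\infty$ and $\epsilon\to0$ in any manner. If $\varkappa>0$ and $K$ is large and fixed, then all minimizers of $F_K$ have rank less than $K$. Thus a global minimizer spends part of its rank on terms that vanish in $L^2$ as $\epsilon\to0$.
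\end{remark}

\section{The iteration method with truncation}

Let $0<\delta\le1$, and let $T_\delta z$ be the sum of those terms of the SVD of $z$ for which $\sigma_j\ge\delta$. We take the iteration (3.6) of \cite{KR}, in which the simplified coefficient is constant, and truncate after each step. Thus $u_0=0$, and $z_k\in V_h$ and $u_{k+1}$ are defined by
\begin{equation}\label{iter}
(\nabla z_k,\nabla v)=(\nabla u_k,\nabla v)-\rho\bigl(\cA(u_k,v)-(f,v)\bigr)\quad\forall v\in V_h,\qquad u_{k+1}=T_\delta z_k,
\end{equation}
where $\rho=2/(\lamax+\lamin)$. We have $|1-\rho a|\le q:=(\lamax-\lamin)/(\lamax+\lamin)$. By \eqref{orth},
\[
\|\nabla u_{k+1}\|\le\|\nabla z_k\|\le q\|\nabla u_k\|+\rho\|f\|,
\]
so all these norms are bounded by $\|f\|/\lamin$.

\subsection{Large thresholds}\label{ss:large}
Assume that $\delta\ge\epsilon$. Let $\tilde z_k$ be obtained from $u_k$ by the first relation in \eqref{iter} with $\cB$ in place of $\cA$. The operator that takes $u_k-w_h$ to $\tilde z_k-w_h$ is self-adjoint with respect to $\cB$, and its spectrum lies in $[-q,q]$. Hence
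\begin{equation}\label{contr}
\|\tilde z_k-w_h\|_\cB\le q\,\|u_k-w_h\|_\cB .
\end{equation}
The difference $r=z_k-\tilde z_k$ need not be small in $H^1$, but we show that truncation removes it. The nonzero singular values of $u_k$ are at least $\delta$, so \eqref{mixed} and \eqref{AB} yield
\begin{equation}\label{r}
|(\nabla r,\nabla v)|=\rho\,|\cA(u_k,v)-\cB(u_k,v)|\le C\epsilon\bigl(\delta^{-1}\|\nabla v\|+\|\partial_1\partial_2v\|\bigr)\qquad\forall v\in V_h .
\end{equation}
Define $D:S_h\to S_h$ by $(D\phi,\psi)=(\phi',\psi')$ and put $D_2={\mathbb I}\otimes D$. Then
\begin{equation}\label{D2}
(\nabla v,\nabla D_2v)=\|\partial_1\partial_2v\|^2+\|D_2v\|^2\qquad\forall v\in V_h .
\end{equation}

Let $\Phi$ and $\Psi$ be spanned by the retained singular functions of $z_k$. Let $P$ and $Q$ be the orthogonal projections of $L^2(\Omega)$ onto $\Phi\otimes L^2(I)$ and $L^2(I)\otimes\Psi$, so that $u_{k+1}=Pz_k=Qz_k$. Put $g=Q\partial_1r$ and define $v\in V_h$ by
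\[
(\nabla v,\nabla w)=(g,\partial_1w)\qquad\forall w\in V_h .
\]
The choice $w=v$ gives $\|\nabla v\|\le\|g\|$. For $w=D_2v$ the right hand side equals $(\partial_2g,\partial_1\partial_2v)$, because $g(x_1,\cdot)\in S_h$. By \eqref{D2} and \eqref{bern}, $\|\partial_1\partial_2v\|\le\|\partial_2g\|\le C\delta^{-1}\|g\|$. Finally, $w=r$ gives $\|g\|^2=(\nabla r,\nabla v)$. Now \eqref{r} and the symmetric argument imply
\begin{equation}\label{Qr}
\|Q\partial_1r\|+\|P\partial_2r\|\le C\epsilon/\delta .
\end{equation}
We have $\partial_1u_{k+1}=Q\partial_1\tilde z_k+Q\partial_1r$ and $\partial_2u_{k+1}=P\partial_2\tilde z_k+P\partial_2r$. The projection $Q$ commutes with multiplication by $b_1(x_1/\epsilon)$, and $P$ commutes with multiplication by $b_2(x_2/\epsilon)$. Therefore
\begin{equation}\label{quad}
\|u_{k+1}\|_\cB\le\|\tilde z_k\|_\cB+C\epsilon/\delta .
\end{equation}

It remains to consider the linear part of $J$. Let now $v\in V_h$ solve $(\nabla v,\nabla w)=(f,w)$ for all $w\in V_h$. Then $\|\nabla v\|\le\|f\|$, and \eqref{D2} gives $\|\partial_1\partial_2v\|\le\|f\|$. By \eqref{r}, $|(f,r)|\le C\epsilon/\delta$. By \eqref{svd}, $|(f,z_k-u_{k+1})|\le\delta\|f\|$. Together with \eqref{quad} and the boundedness of $\tilde z_k$, these estimates show that $J(u_{k+1})\le J(\tilde z_k)+C(\delta+\epsilon/\delta)$. In view of \eqref{energy} and \eqref{contr},
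\begin{equation}\label{rec1}
\|u_{k+1}-w_h\|_\cB^2\le q^2\|u_k-w_h\|_\cB^2+C(\delta+\epsilon/\delta).
\end{equation}

\subsection{Small thresholds}
Now let $\delta\in(0,1]$ be arbitrary and $e=z_k-u_{k+1}$. By \eqref{orth}, $(\nabla z_k,\nabla e)=\|\nabla e\|^2$, whence
\[
\|\nabla(u_{k+1}-u_h)\|^2=\|\nabla(z_k-u_h)\|^2+2(\nabla u_h,\nabla e)-\|\nabla e\|^2 .
\]
Let $\hat u=\sum_{j\le K}\sigma_j\phi_j\otimes\psi_j$ be the SVD of a function that attains $d_K$. Then
\[
2(\nabla(u_h-\hat u),\nabla e)-\|\nabla e\|^2\le d_K^2 .
\]
Since $\sigma_1(e)\le\delta$ and $\|D\phi\|\le Ch^{-1}\|\phi'\|$, we obtain from \eqref{svd} and \eqref{orth}
\begin{align*}
(\nabla\hat u,\nabla e)&=\sum_{j\le K}\sigma_j(D\phi_j\otimes\psi_j+\phi_j\otimes D\psi_j,e)\\
&\le\frac{C\delta}h\sum_{j\le K}\sigma_j(\|\phi_j'\|+\|\psi_j'\|)\le\frac{C\delta\sqrt K}{h}\|\nabla\hat u\| .
\end{align*}
Here $\|\nabla\hat u\|\le2\|\nabla u_h\|\le C$. Also $\|\nabla(z_k-u_h)\|\le q\|\nabla(u_k-u_h)\|$. Hence
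\begin{equation}\label{rec2}
\|\nabla(u_{k+1}-u_h)\|^2\le q^2\|\nabla(u_k-u_h)\|^2+d_K^2+C\sqrt K\,\delta/\epsilon .
\end{equation}
We iterate \eqref{rec1} and \eqref{rec2}. For $\delta<\epsilon$ the first estimate below holds because the iterates are bounded. With \eqref{wh} and Theorem \ref{th:gamma}, this yields the following result.

\begin{theorem}\label{th:iter}
For all $0<\delta\le1$, $k\ge0$ and $K\ge1$, the iterates \eqref{iter} satisfy
\begin{align}
\|\nabla(u_k-w_h)\|^2&\le C\bigl(q^{2k}+\delta+\epsilon/\delta\bigr),\label{false}\\
\|\nabla(u_k-u_h)\|^2&\le C\bigl(q^{2k}+d_K^2(\epsilon)+\sqrt K\,\delta/\epsilon\bigr).\notag
\end{align}
If $\epsilon\to0$, $\delta\to0$ and $k\to\infty$, then in $L^2(\Omega)$
\[
u_k\to u_\#\ \text{ for }\ \delta/\epsilon\to\infty,\qquad u_k\to u_\rH\ \text{ for }\ \delta/\epsilon\to0 .
\]
The two limits are different if $\Lambda_\rH\ne\Lambda_\#$, in particular if $a$ is not separable and $m$ is large.
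\end{theorem}

\begin{remark}
A single truncation of the final result is harmless in $L^2$. Indeed, $\|u_h-T_\delta u_h\|^2\le K\delta^2+d_K^2$ for every $K$, so $T_\delta u_h\to u_\rH$ whenever $\epsilon,\delta\to0$. The false limit is created by truncating inside the iteration. Mesh refinement does not remove it: Sect.~\ref{ss:large} uses no inverse inequality, and the constant in \eqref{false} is independent of $m$.
\end{remark}

\begin{remark}
Another common rule takes for $u_{k+1}$ the shortest partial sum of the SVD with $\|z_k-u_{k+1}\|\le\eta\le1$. Truncating the sine series in $x_1$ shows that $\sum_{j>n}\sigma_j^2(z_k)\le Cn^{-2}$. Hence the last retained value $\sigma$ satisfies $\eta^2<n\sigma^2+Cn^{-2}$ for every $n$, which gives $\sigma\ge c\eta^{3/2}$. The discarded values are at most $\eta$. Only these two bounds are needed in Sect.~\ref{ss:large}. So \eqref{false} holds with $\eta+\epsilon\eta^{-3/2}$ in place of $\delta+\epsilon/\delta$, and every tolerance with $\epsilon^{2/3}\ll\eta\ll1$ leads to $u_\#$.
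\end{remark}

\section{Local minimizers of the low rank problem}

In Sects.~\ref{ss:sv} and \ref{ss:trap}, we assume that
\begin{equation}\label{f}
f_i\in C^1[0,1],\qquad|f_i(0)|+|f_i(1)|>0,\qquad i=1,2 .
\end{equation}
This holds for $f=1$ and for the function $f=\sin(2x_1)\sin(2x_2)$ used in \cite{KR}.

\subsection{Singular values of $u_\#$}\label{ss:sv}
The coefficients of $f_i$ in the basis $\sqrt2\sin\pi nx$ are
\[
\hat f_i(n)=\frac{\sqrt2}{\pi n}\bigl(f_i(0)-(-1)^nf_i(1)+o(1)\bigr).
\]
By \eqref{f}, $|\hat f_i(n)|\ge c/n$ for all $n\ge n_0$ of one parity, which may depend on $i$. Put $\nu=K^{-1/2}$. For $j=1,\dots,K$, choose integers $n_j$ and $n_j'$ of these parities within distance one of $C_0Ke^{j\nu}/\sqrt{\beta_1}$ and $C_0Ke^{j\nu}/\sqrt{\beta_2}$, respectively. Set $\mu_j=\beta_1n_j^2$ and $\mu_j'=\beta_2n_j'^{\,2}$. If $C_0$ is large, then $n_j,n_j'\ge n_0$, and both $\log\mu_j$ and $\log\mu_j'$ differ from $2j\nu+2\log(C_0K)$ by at most $\nu/2$. Hence
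\[
|\log(\mu_j/\mu_j')|\le\nu,\qquad|\log(\mu_j/\mu_l)|\ge|j-l|\nu,\qquad|\log(\mu_j'/\mu_l')|\ge|j-l|\nu .
\]
The matrix of sine coefficients of $u_\#$ contains the $K\times K$ submatrix $\pi^{-2}\hat f_1(n_j)M_{jl}\hat f_2(n_l')$, where $M_{jl}=(\mu_j+\mu_l')^{-1}$. The formula for the inverse of a Cauchy matrix \cite{Sch} reads
\[
|(M^{-1})_{lj}|=\frac{(\mu_j+\mu_j')(\mu_l+\mu_l')}{\mu_j+\mu_l'}\prod_{n\ne j}\frac{\mu_j+\mu_n'}{|\mu_j-\mu_n|}\prod_{n\ne l}\frac{\mu_l'+\mu_n}{|\mu_l'-\mu_n'|}.
\]
Each of the two products is at most
\[
e^{K\nu}\prod_{n\ge1}\coth^2\frac{n\nu}2\le\exp\Bigl(K\nu+\frac4\nu\int_0^\infty\log\coth t\,dt\Bigr)=e^{C\sqrt K}.
\]
Since $n_j,n_j'\le CKe^{\sqrt K}$, the inverse of the submatrix has norm at most $e^{C\sqrt K}$. Thus $\sigma_K(u_\#)\ge e^{-C\sqrt K}$ for all $K\ge1$. By \eqref{svd} and \eqref{wh}, there is $c_*>0$ such that for small $\epsilon$
\begin{equation}\label{sK}
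\sigma_K(w_h)\ge\tfrac12\epsilon^{1/8}\qquad\text{if }1\le K\le c_*\log^2(1/\epsilon).
\end{equation}

\subsection{Ranks below the critical order}\label{ss:trap}
We construct an energy well for $J$ and show that it is also a well for $E$. The idea of transferring a local minimum from a limit functional is due to Kohn and Sternberg \cite{KS}. We need a quantitative argument, since $K$ may grow as $\epsilon\to0$. Below, $K$ is as in \eqref{sK}, $\epsilon$ is small, and all constants are independent of $K$.

Let $J_K=\min_{V_h^K}J$, with $V_h^0=\{0\}$, and let $\gamma=\epsilon^{1/3}$. Take $v\in V_h^{K-1}$ with $J(v)=J_{K-1}$, and let $t$ be the leading term of the SVD of $w_h-v$. By \eqref{svd}, $\|t\|\ge\sigma_K(w_h)$. By \eqref{energy} and \eqref{orth}, $J(v+t)=J(v)-\frac12\|t\|_\cB^2$. Hence
\begin{equation}\label{step}
J_{K-1}-J_K\ge\tfrac12\lamin\sigma_K^2(w_h)\ge c\,\epsilon^{1/4}\ge2\gamma .
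\end{equation}
Consider the compact sets
\[
\cT=\{v\in V_h^K:\ J(v)\le J_K+\gamma\},\qquad\cT_0=\{v\in\cT:\ E(v)\le J_K+\gamma/2\}.
\]
Let $v\in\cT$. Since $J(v)\le1$, we have $\|\nabla v\|\le C$. If $t_K$ is the $K$th term of its SVD, then
\[
J_{K-1}\le J(v-t_K)=J(v)-\tfrac12\|t_K\|_\cB^2+(f,t_K)\le J_K+\gamma+\|f\|\,\sigma_K(v).
\]
By \eqref{step}, $\sigma_K(v)\ge\gamma/\|f\|$. Let $\Phi$ and $\Psi$ be spanned by the $K$ pairs of singular functions of $v$. From \eqref{mixed} and \eqref{AB} we obtain
\begin{equation}\label{EJ}
|E(w)-J(w)|\le C\epsilon^{2/3}\|\nabla w\|^2\qquad\text{if }w\in S_h\otimes\Psi\ \text{ or }\ w\in\Phi\otimes S_h .
\end{equation}
In particular, $|E-J|\le\gamma/4$ on $\cT$.

It follows that $\cT_0$ contains every $v\in V_h^K$ with $J(v)\le J_K+\gamma/4$, and that $J\le J_K+3\gamma/4$ on $\cT_0$. Thus $\cT$ is a neighborhood of $\cT_0$ in $V_h^K$. A minimizer $u^K$ of $E$ over $\cT$ satisfies $E(u^K)\le J_K+\gamma/4$. It is therefore an interior point of $\cT_0$ relative to $V_h^K$, and a local minimizer of \eqref{PK}.

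A step of the extended Kantorovich method replaces $v$ by the minimizer $w$ of $E$ over $S_h\otimes\Psi$ or over $\Phi\otimes S_h$. Then $\|\nabla w\|\le\|f\|/\lamin$ and $E(w)\le E(v)$. If $v\in\cT_0$, then \eqref{EJ} gives $J(w)\le J_K+3\gamma/4$, so $w\in\cT_0$.

We now locate the set $\cT$. Let $e$ be the tail of the SVD of $w_h$ after $K$ terms. By \eqref{orth},
\[
2(J_K-J(w_h))\le\|e\|_\cB^2=\cB(w_h,e)=(f,e)\le\|f\|\,\sigma_{K+1}(w_h)\le CK^{-1/2}.
\]
Hence $\|v-w_h\|_\cB^2\le CK^{-1/2}+2\gamma$ for $v\in\cT$. On the other hand,
\[
\|v-u_h\|_\cA^2=2(E(v)-E(u_h))\ge2\bigl(J(w_h)-E(u_h)\bigr)-\gamma/2,
\]
and the right hand side tends to $\varkappa$. Finally, varying $u^K$ by a scalar factor gives $\cA(u^K,u^K)=(f,u^K)$, whence $\|u_h-u^K\|_\cA^2=(f,u_h-u^K)$. We arrive at the following result.

\begin{theorem}\label{th:trap}
Let \eqref{f} hold and $\Lambda_\rH\ne\Lambda_\#$. There are $c_*,\epsilon_0>0$ such that for $\epsilon\le\epsilon_0$ and every $1\le K\le c_*\log^2(1/\epsilon)$ the problem \eqref{PK} has a local minimizer $u^K$ with
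\[
\|u^K-u_h\|\ge\frac\varkappa{2\|f\|}>0 .
\]
It has a neighborhood $\cT_0$ in $V_h^K$ that is invariant under the extended Kantorovich method, and every $v\in\cT_0$ satisfies
\[
\|v-u_h\|_\cA^2\ge\varkappa/2,\qquad\|\nabla(v-w_h)\|^2\le C\bigl(K^{-1/2}+\epsilon^{1/3}\bigr).
\]
In particular, $u^K\to u_\#$ in $L^2(\Omega)$ if $\epsilon\to0$ and $K\to\infty$ within this range.
\end{theorem}

\begin{remark}
By Remark \ref{rem:global}, the global minimizers for the same ranks tend to $u_\rH$. The theorem does not require high contrast: $\lamax/\lamin$ may be arbitrarily close to one.
\end{remark}

\subsection{Ranks above the critical order}
Assumption \eqref{f} is no longer needed. Let $W\subset S_h$ be an arbitrary subspace, and let $v$ minimize $E$ over $S_h\otimes W$. We estimate the singular values of $v$ uniformly in $W$. The point is that this problem remains periodic in $x_1$, so the Bloch decomposition \cite{BLP} applies to it.

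Identify $x_1=0$ with $x_1=1$, and let $\varphi_j$, $j\in{\mathbb Z}/(Lm){\mathbb Z}$, be the periodic hat functions. Then $v=\sum_j\varphi_j\otimes v_j$ with $v_j\in W$ and $v_0=0$. Define $g_j\in W$ by
\begin{equation}\label{gj}
(g_j,\psi)=\cA(v,\varphi_j\otimes\psi)\qquad\forall\psi\in W .
\end{equation}
Since $\|\nabla v\|\le C$, we have $\|g_j\|\le Ch^{-1/2}$. For $j\ne0$, the function $g_j$ is a multiple of the projection of $f_2$ onto $W$. Hence all $g_j$, including $g_0$, lie in a space $W_0$ of dimension at most two.

We complexify all spaces. For the $L$ values $\theta\in\frac{2\pi}L{\mathbb Z}\cap(-\pi,\pi]$, set
\[
v_j^\theta=\frac1L\sum_{l=0}^{L-1}e^{-\ii l\theta}v_{j+lm},\qquad{\bf v}^\theta=(v_0^\theta,\dots,v_{m-1}^\theta)\in W^m,
\]
and define ${\bf g}^\theta\in W_0^m$ in the same way. Then $v_j=\sum_\theta v_j^\theta$ and $v_{j+m}^\theta=e^{\ii\theta}v_j^\theta$. The space $W^m$ is equipped with the product $\langle\cdot,\cdot\rangle$ of $L^2(I)^m$.

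For ${\bf w}\in W^m$ and $\zeta\in{\mathbb C}$, let $\cR_\zeta{\bf w}$ be the function on the strip $\omega=(0,\epsilon)\times I$ that is piecewise affine in $x_1$ with nodal values $w_0,\dots,w_{m-1},e^{\ii\zeta}w_0$. The relation
\[
\langle{\mathsf A}(\zeta){\bf w},{\bf z}\rangle=\int_\omega a(x/\epsilon)\,\nabla\cR_\zeta{\bf w}\cdot\overline{\nabla\cR_{\bar\zeta}{\bf z}}\,dx
\]
defines an entire family of operators on $W^m$. The linear map $(v_j)\mapsto(g_j)$ in \eqref{gj} commutes with the shift by $m$ nodes, so it takes $(v_j^\theta)$ to $(g_j^\theta)$. We write these equations for $j=0,\dots,m-1$ and move the left half of the support of $\varphi_0$ into $\omega$ by one period. The result is
\begin{equation}\label{bloch}
{\mathsf A}(\theta){\bf v}^\theta={\bf g}^\theta .
\end{equation}

Fix any $\theta\in[-\pi,\pi]$ and ${\bf w}\in W^m$, and put $N=\|\nabla\cR_\theta{\bf w}\|_{L^2(\omega)}$. The two components of the gradient give
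\[
|e^{\ii\theta}-1|\,\|w_0\|\le\sqrt\epsilon\,N,\qquad h\sum_{j<m}\|w_j\|^2\le h\sum_{j<m}\|w_j'\|^2\le6N^2 .
\]
Since $\epsilon=mh$, it follows that $(|\theta|+\epsilon)\|w_0\|\le C\sqrt h\,N$. For $|\zeta-\theta|\le1$, we obtain
\[
\|\nabla(\cR_\zeta-\cR_\theta){\bf w}\|_{L^2(\omega)}\le|e^{\ii\zeta}-e^{\ii\theta}|\bigl(h^{-1/2}\|w_0\|+h^{1/2}\|w_0'\|\bigr)\le C\frac{|\zeta-\theta|}{|\theta|+\epsilon}N,
\]
and the same holds for $\bar\zeta$. Therefore there is $c_1>0$ such that
\[
{\rm Re}\,\langle{\mathsf A}(\zeta){\bf w},{\bf w}\rangle\ge\tfrac12\lamin N^2\ge ch\langle{\bf w},{\bf w}\rangle\qquad\text{for }|\zeta-\theta|\le2c_1(|\theta|+\epsilon).
\]
In this disk ${\mathsf A}(\zeta)^{-1}$ is holomorphic and has norm at most $C/h$. By the Cauchy estimates, the first $p\ge0$ terms of its Taylor series approximate it with error at most $Ch^{-1}2^{-p}$ in the concentric disk of half the radius. The smaller disks with centers $\pm\epsilon((1+c_1)^l-1)\in[-\pi,\pi]$, $l=0,1,\dots$, cover $[-\pi,\pi]$. Their number is at most $C\log(1/\epsilon)$.

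Let $Z\subset W$ be spanned by the components of all vectors ${\mathsf T}{\bf g}$, where ${\bf g}\in W_0^m$ and ${\mathsf T}$ is one of the Taylor coefficients just used. Then $\dim Z\le C_1p\log(1/\epsilon)$. By \eqref{bloch}, every $v_j^\theta$ is within $Ch^{-3/2}2^{-p}$ of $Z$. Summing over $\theta$, we see that every $v_j$ is within $C\epsilon^{-5/2}2^{-p}$ of $Z$. The same bound holds for the $L^2$ distance from $v$ to $S_h\otimes Z$. We take the largest integer $p$ with $C_1p\log(1/\epsilon)<K$ and conclude from \eqref{svd} that
\begin{equation}\label{decay}
\sigma_K(v)\le C\epsilon^{-5/2}\exp\Bigl(-\frac{cK}{\log(1/\epsilon)}\Bigr),
\end{equation}
with constants independent of $W$.

Now let $u$ be any local minimizer of \eqref{PK}, and put $e=u_h-u$. If $\rank u<K$, then every rank one variation is admissible, and $e=0$. Otherwise, let $\Psi$ be spanned by the right singular functions of $u$. The linear space $S_h\otimes\Psi$ lies in $V_h^K$, so $u$ minimizes $E$ over it. Hence \eqref{decay} applies to $\sigma=\sigma_K(u)$.

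Second order optimality bounds the residual in terms of $\sigma$, as is known in low rank optimization \cite{HLB}. Let $\phi,\psi\in S_h$ have unit norms. Replace the last term $\sigma\phi_K\otimes\psi_K$ of $u$ by $\sigma(\phi_K+t\phi)\otimes(\psi_K+t\psi)$. With $\xi=\phi\otimes\psi_K+\phi_K\otimes\psi$, the energy changes by
\[
-t\sigma\cA(e,\xi)+t^2\bigl(\tfrac12\sigma^2\|\xi\|_\cA^2-\sigma\cA(e,\phi\otimes\psi)\bigr)+O(t^3).
\]
This is nonnegative for small $|t|$, so $\cA(e,\phi\otimes\psi)\le\frac12\sigma\|\xi\|_\cA^2\le C\sigma h^{-2}$. We apply this to the terms of the SVD of $e$, whose number is less than $1/h$, and get
\[
\|e\|_\cA^2\le C\sigma h^{-2}\sum_j\sigma_j(e)\le C\sigma h^{-5/2}\|e\| .
\]
Together with \eqref{decay}, this yields the following result.

\begin{theorem}\label{th:large}
For every $\epsilon$ and $K\ge1$, every local minimizer $u$ of \eqref{PK} satisfies
\[
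\|\nabla(u-u_h)\|\le C\epsilon^{-5}\exp\Bigl(-\frac{cK}{\log(1/\epsilon)}\Bigr).
\]
In particular, for every $s>0$ there is $C_s$ such that the error is $O(\epsilon^s)$ for $K\ge C_s\log^2(1/\epsilon)$. Hence the range of ranks in Theorem \ref{th:trap} is optimal up to the constant $c_*$.
\end{theorem}

\begin{remark}
A function of this rank is stored in $O(\epsilon^{-1}\log^2(1/\epsilon))$ numbers. In the present setting, this confirms the nearly linear storage anticipated in \cite{KR}, with no assumption on the rank or smoothness of $a$.
\end{remark}

\section{Conclusions}

For a planar periodic problem with a separable right hand side and a fixed number of elements per period, low rank approximation has a second effective matrix $\Lambda_\#$ besides the homogenized one. For nonseparable coefficients and fine cell meshes the two differ. Fast decay of the singular values of $u_h$ then does not by itself make a low rank computation reliable. The truncated iteration \eqref{iter} reaches the correct limit for thresholds $\delta\ll\epsilon$ and the false one for $\epsilon\ll\delta\ll1$. Under \eqref{f}, a rank of order $\log^2(1/\epsilon)$ is necessary and sufficient for all local minimizers to be accurate, whereas global minimizers need only $K\to\infty$.

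We have not identified the limit of the iteration when $\delta/\epsilon$ tends to a positive number, nor the constant in the critical rank. Theorem \ref{th:trap} provides an open set of trapped initial guesses, but does not say how often a given initialization falls into it. The corresponding questions for tensor formats in three dimensions are also left open.

\begin{thebibliography}{99}

\bibitem{AN} M. Ali and A. Nouy. \emph{Singular value decomposition in Sobolev spaces: Part I.} arXiv:1809.11001.

\bibitem{Al} G. Allaire. \emph{Homogenization and two-scale convergence.} SIAM J. Math. Anal. 23 (1992), 1482--1518.

\bibitem{BD} M. Bachmayr and W. Dahmen. \emph{Adaptive low-rank methods: problems on Sobolev spaces.} SIAM J. Numer. Anal. 54 (2016), 744--796.

\bibitem{BEKU} M. Bachmayr, H. Eisenmann, E. Kieri, and A. Uschmajew. \emph{Existence of dynamical low-rank approximations to parabolic problems.} Math. Comp. 90 (2021), 1799--1830.

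\bibitem{BLP} A. Bensoussan, J.-L. Lions, and G. Papanicolaou. \emph{Asymptotic Analysis for Periodic Structures.} North-Holland, 1978.

\bibitem{CP} W. T. Cardwell and R. L. Parsons. \emph{Average permeabilities of heterogeneous oil sands.} Trans. AIME 160 (1945), 34--42.

\bibitem{CDG} D. Cioranescu, A. Damlamian, and G. Griso. \emph{The periodic unfolding method in homogenization.} SIAM J. Math. Anal. 40 (2008), 1585--1620.

\bibitem{HLB} W. Ha, H. Liu, and R. F. Barber. \emph{An equivalence between critical points for rank constraints versus low-rank factorizations.} SIAM J. Optim. 30 (2020), 2927--2955.

\bibitem{JKO} V. V. Jikov, S. M. Kozlov, and O. A. Oleinik. \emph{Homogenization of Differential Operators and Integral Functionals.} Springer, 1994.

\bibitem{JHR} M. Josien, A. El Hachimi, and I. Rami\`ere. \emph{Stable full-field simulation of a multiscale elliptic equation by means of Quantized Tensor Trains.} arXiv:2605.21709.

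\bibitem{KORS} V. Kazeev, I. Oseledets, M. Rakhuba, and Ch. Schwab. \emph{Quantized tensor FEM for multiscale problems: diffusion problems in two and three dimensions.} arXiv:2006.01455.

\bibitem{KR} B. Khoromskij and S. Repin. \emph{Rank structured approximation method for quasi-periodic elliptic problems.} arXiv:1701.00039.

\bibitem{KS} R. V. Kohn and P. Sternberg. \emph{Local minimisers and singular perturbations.} Proc. Roy. Soc. Edinburgh Sect. A 111 (1989), 69--84.

\bibitem{KU} D. Kressner and A. Uschmajew. \emph{On low-rank approximability of solutions to high-dimensional operator equations and eigenvalue problems.} arXiv:1406.7026.

\bibitem{RM} Ph. Renard and G. de Marsily. \emph{Calculating equivalent permeability: a review.} Adv. Water Resour. 20 (1997), 253--278.

\bibitem{Sch} S. Schechter. \emph{On the inversion of certain matrices.} Math. Tables Aids Comput. 13 (1959), 73--77.

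\bibitem{SU} R. Schneider and A. Uschmajew. \emph{Convergence results for projected line-search methods on varieties of low-rank matrices via {\L}ojasiewicz inequality.} SIAM J. Optim. 25 (2015), 622--646.

\bibitem{UV} A. Uschmajew and B. Vandereycken. \emph{On critical points of quadratic low-rank matrix optimization problems.} IMA J. Numer. Anal. 40 (2020), 2626--2651.

\bibitem{Zh} R. Y. Zhang. \emph{Improved global guarantees for the nonconvex Burer--Monteiro factorization via rank overparameterization.} arXiv:2207.01789.

\end{thebibliography}
\end{document}
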